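\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\SU}{\mathrm{S}}
\newcommand{\SY}{\mathrm{Y}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\GR}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kt}{\widetilde{\kappa}}
\newcommand{\mt}{\widetilde{\mu}_{\Q}}

\begin{document}

\title{A Short Walk to the Bias Bound\\ on the Grassmannian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block of vectors from an unknown subspace $\SU$ is observed with random erasures. Filling the gaps with zeros and keeping the leading singular vectors produces a random point on the Grassmannian. Eftekhari, Balzano, and Wakin bounded the distance from its \emph{Fr\'echet expectation} to $\SU$.

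This note asks how little is needed to prove their bound.

We give a short, elementary proof of the full result, with explicit constants. Once the rows of the sampling error are rescaled, a single norm estimate for a matrix with independent entries replaces both applications of the matrix Bernstein inequality. That estimate follows from a one-step recursion for weighted walks.
\end{abstract}

\section{Problem Statement}
\label{sec:problem}

Let $\SU$ be an $r$-dimensional subspace of $\R^n$, with $n>r$, and let $S\in\R^{n\times r}$ be an orthobasis for it. Vectors from $\SU$ arrive in blocks of size $b\ge r$, with some of their entries missing. One way to estimate $\SU$ is to extract a subspace from each block and average the results. The blocks are identically distributed, so it is enough to describe one.

Specifically, let the columns of $Q\in\R^{r\times b}$ be independent copies of a random vector $q\in\R^r$. The observed block $Y\in\R^{n\times b}$ has entries
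\begin{equation}
Y[i,j]=\epsilon_{i,j}\cdot(SQ)[i,j],
\label{eq:model}
\end{equation}
where the $\epsilon_{i,j}$ are Bernoulli variables with mean $p\in(0,1]$, independent of each other and of $Q$. Let $\mathcal R$ be the event that $\operatorname{rank}(Y)\ge r$. On $\mathcal R$, the estimate $\SY$ is the span of the $r$ leading left singular vectors of $Y$, with ties broken by any measurable rule. Blocks of smaller rank are discarded.

Eftekhari, Balzano, and Wakin \cite{EBW} showed that $\SY$ is biased in general, and their main theorem bounds the bias. The same estimate serves to initialize the streaming algorithm in \cite{SNIPE}. The proof in \cite{EBW}, the only one of which we are aware, applies the matrix Bernstein inequality \cite{Tropp} twice: to the sampling error $Y-pSQ$, and to its projection onto $\SU^\perp$, whose entries are dependent. It then locates the expectation by bounding its defining objective from above and from below.

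Our proof writes the error as a fixed diagonal matrix times a random matrix $W$ with independent entries. The projection then acts only on the diagonal factor, and $\|W\|$ is the only random norm to be estimated.

The ingredients have precedents. Rows are weighted according to leverage scores in matrix completion \cite{CBSW,WZZ}, and a constant is added to diagonal weights in regularized spectral clustering \cite{CCT,QR}. Bounding a norm by counting walks is the classical trace method \cite{FK}, which gives much sharper estimates than the one needed here \cite{BvH}. Closest in technique is the work of Hsieh, Kothari, and Mohanty \cite[Sec.~2]{HKM}, who combine regularized weights with a count of new and old edges to prove the hypergraph Moore bound. From \cite{EBW} we keep the plan of showing that $\SY$ is usually near $\SU$, together with a one-sided perturbation inequality in the spirit of \cite{Wedin}, which we rederive in \eqref{eq:angle}. Our contribution is the choice of rescaling, which lets one crude walk count deliver the whole theorem.

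\section{Expectation and Its Bias}
\label{sec:expectation}

Write $\GR(n,r)$ for the Grassmannian of $r$-dimensional subspaces of $\R^n$. For $\mathrm A,\mathrm B\in\GR(n,r)$ with principal angles $\frac\pi2\ge\theta_1\ge\cdots\ge\theta_r\ge0$, set
\begin{equation}
d_{\GR}(\mathrm A,\mathrm B):=\Big(\frac1r\sum_{i=1}^r\theta_i^2\Big)^{1/2}
\le\theta_1\le\frac\pi2\sin\theta_1.
\label{eq:dist}
\end{equation}
We use two standard facts. First, $d_{\GR}$ is a metric, since it is a multiple of the geodesic distance \cite{AMS}. Second, $\sin\theta_1$ is the largest distance from a unit vector of $\mathrm B$ to $\mathrm A$ \cite{GVL}. A \emph{Fr\'echet expectation} of $\SY$ is any minimizer $\F\in\GR(n,r)$ of
\begin{equation}
f(\SU'):=\E\big[d_{\GR}(\SU',\SY)^2\,\big|\,\mathcal R\big].
\label{eq:frechet}
\end{equation}
Conditioning on $\mathcal R$ discards the degenerate blocks, as in \cite{EBW}, and presupposes that $\Pr[\mathcal R]>0$.

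Below, $\|\cdot\|$ is the spectral norm, $\sigma_r(\cdot)$ is the $r$th largest singular value, and $x\vee y=\max(x,y)$. Let $L\in\R^{n\times n}$ be diagonal with $L[i,i]=\|S[i,:]\|_2$, and let $S^\perp$ be an orthobasis for $\SU^\perp$. The two \emph{coherences} of $\SU$ used in \cite{EBW} are
\begin{equation}
\mu(\SU):=\frac nr\|L\|^2,\qquad
\nu(\SU):=\frac nr\|LS^\perp\|^2\le\mu(\SU).
\label{eq:coh}
\end{equation}
The condition number of $Q$ is $\kappa(Q)=\|Q\|/\sigma_r(Q)$, taken to be infinite if $\operatorname{rank}(Q)<r$. If $V$ is an orthobasis for $\Q=\operatorname{span}(Q^*)\subseteq\R^b$, then $\mu(\Q)=\frac br\max_j\|V[j,:]\|_2^2$.

The following is \cite[Theorem~1]{EBW} in a slightly stronger form. Its proof is in Section~\ref{sec:proof thm}.

\begin{thm}\textbf{\emph{(Bias bound)}}
\label{thm:bias}
For $\kt,\mt\ge1$, set $\ell:=\lceil\log(n\vee b)\rceil$ and
\begin{equation}
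\delta:=\frac{r\nu(\SU)}{n}\vee\frac{r\mt}{b},\qquad
\gamma:=\frac{r\mu(\SU)}{n}\vee\frac{r\mt}{b}.
\label{eq:params}
\end{equation}
Then every Fr\'echet expectation $\F$ of $\SY$ satisfies
\begin{align}
\frac{d_{\GR}(\F,\SU)^2}{\pi^2}
&\le\frac{649\,\kt^2\delta\ell}{p}+\Pr[\kappa(Q)>\kt]\nonumber\\
&\qquad+\Pr[\mu(\Q)>\mt],
\label{eq:bias}
\end{align}
provided that
\begin{equation}
p\ge648\,\kt^2\gamma\ell.
\label{eq:p}
\end{equation}
\end{thm}

\begin{rem}\textbf{(Original statement)}
Abbreviate $\rho:=(1\vee\frac nb)\frac rn\log(n\vee b)$. The theorem in \cite{EBW} asserts, for all $\alpha,\kt,\mt\ge1$, that
\begin{align*}
d_{\GR}(\F,\SU)^2&\lesssim
\frac{\alpha^2\kt^2\rho\,(\nu(\SU)\vee\mt)}{p}+e^{-\alpha}\\
&\qquad+\Pr[\kappa(Q)>\kt]+\Pr[\mu(\Q)>\mt]
\end{align*}
whenever $p\gtrsim\alpha^2\kt^2\rho\,(\mu(\SU)\vee\mt)$, with suitable universal constants. Since $n\ge2$, we have $\ell\le2\log(n\vee b)$, and hence
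\[
\delta\ell\le2\rho\,(\nu(\SU)\vee\mt),\qquad
\gamma\ell\le2\rho\,(\mu(\SU)\vee\mt).
\]
Theorem~\ref{thm:bias} therefore gives this assertion with $\alpha=1$ and without the term $e^{-\alpha}$, which implies it for every $\alpha\ge1$.
\end{rem}

\begin{rem}\textbf{(Coherence)}
The delicate feature of the theorem is that $\mu(\SU)$ enters only the hypothesis, while the conclusion involves the smaller quantity $\nu(\SU)$. In \cite{EBW}, each coherence comes from its own large deviation estimate. Here both are read off from one deterministic matrix, in \eqref{eq:D norm} and \eqref{eq:D perp}.
\end{rem}

\begin{rem}\textbf{(Prerequisites)}
Apart from the two facts after \eqref{eq:dist} and basic linear algebra, we rely only on Markov's inequality and on Weyl's inequality $\sigma_r(X+Z)\ge\sigma_r(X)-\|Z\|$ \cite{GVL}.
\end{rem}

\section{Proof of Theorem \ref{thm:bias}}
\label{sec:proof thm}

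The one probabilistic estimate that we need is a crude version of known bounds \cite{Tropp,BvH}. It is proved from scratch in Section~\ref{sec:proof lem}.

\begin{lem}
\label{lem:walk}
Let $\ell$ be a positive integer. Suppose that $W\in\R^{n\times b}$ has independent zero-mean entries with values in $[-1,1]$, and that their variances sum to at most $\ell$ along every row and every column. Then $\Pr[\|W\|>9\ell]\le n9^{-\ell}$.
\end{lem}

\emph{Rescaling the error.}
Define the diagonal matrix
\[
D:=(L^2+\delta I_n)^{1/2}.
\]
By \eqref{eq:coh} and \eqref{eq:params}, we have $0<\delta\le\gamma$ and
\begin{align}
\|D\|^2&=\|L\|^2+\delta\le2\gamma,\label{eq:D norm}\\
\|DS^\perp\|^2&=\|LS^\perp\|^2+\delta\le2\delta.\label{eq:D perp}
\end{align}
Condition on a value of $Q$ with $\kappa(Q)\le\kt$ and $\mu(\Q)\le\mt$. Dividing $Q$ and $Y$ by $\|Q\|$ changes neither ranks nor singular vectors, so we may assume that $\|Q\|=1$. Then $\sigma_r(SQ)\ge1/\kt$. Moreover, $Q=QVV^*$ gives
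\[
\|Q[:,j]\|_2\le\|V[j,:]\|_2\le\sqrt\delta
\qquad\text{for every }j.
\]
The matrix $D^{-1}S$ has rows of norm at most one, and its spectral norm is at most $1/\sqrt\delta$. Thus $A:=D^{-1}SQ$ satisfies, for all $i,j$,
\begin{align}
\|A[i,:]\|_2&\le\|Q\|=1,\nonumber\\
\|A[:,j]\|_2&\le\|Q[:,j]\|_2/\sqrt\delta\le1,\label{eq:A}\\
|A[i,j]|&\le\|Q[:,j]\|_2\le\sqrt\delta.\nonumber
\end{align}
Set $W[i,j]:=\sqrt{\ell/p}\,(\epsilon_{i,j}-p)A[i,j]$. Because $D$ is diagonal, \eqref{eq:model} becomes
\begin{equation}
Y=pSQ+\sqrt{p/\ell}\;DW.
\label{eq:factor}
\end{equation}
The entries of $W$ are independent and have mean zero. By \eqref{eq:A} and \eqref{eq:p}, their magnitudes are at most $\sqrt{\delta\ell/p}\le1$, and their variances $\ell(1-p)A[i,j]^2$ sum to at most $\ell$ along every row and column. Since $9^\ell\ge e^{2\ell}\ge nb$, Lemma~\ref{lem:walk} shows that $\|W\|\le9\ell$ with probability at least $1-1/b$.

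\emph{Bounding the angle.}
Suppose that $\|W\|\le9\ell$. Applying Weyl's inequality to \eqref{eq:factor} gives
\begin{align*}
\sigma_r(Y)&\ge p/\kt-9\sqrt{2\gamma p\ell}
&&\text{(see \eqref{eq:D norm})}\\
&\ge p/(2\kt),
&&\text{(see \eqref{eq:p})}
\end{align*}
so $\mathcal R$ holds. Multiplying \eqref{eq:factor} by $(S^\perp)^*$ removes the first term on the right and leaves
\[
\|(S^\perp)^*Y\|\le9\sqrt{2\delta p\ell}.
\qquad\text{(see \eqref{eq:D perp})}
\]
By the singular value decomposition, every unit vector of $\SY$ equals $Yx$ for some $x$ with $\|x\|_2\le1/\sigma_r(Y)$. Its distance to $\SU$ is $\|(S^\perp)^*Yx\|_2$. Hence
\begin{equation}
\sin^2\theta_1(\SU,\SY)\le\frac{\|(S^\perp)^*Y\|^2}{\sigma_r(Y)^2}
\le\frac{648\,\kt^2\delta\ell}{p}=:\Delta^2.
\label{eq:angle}
\end{equation}

\emph{Passing to the expectation.}
Now let $Q$ be random again, and let $\mathcal E\subseteq\mathcal R$ be the event that $\mathcal R$ holds and $\sin^2\theta_1(\SU,\SY)\le\Delta^2$. We have shown that its complement satisfies
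\begin{equation}
\Pr[\mathcal E^C]\le\frac1b+\Pr[\kappa(Q)>\kt]+\Pr[\mu(\Q)>\mt].
\label{eq:fail}
\end{equation}
Discarding blocks can only help, since $\Pr[\mathcal E\,|\,\mathcal R]=\Pr[\mathcal E]/\Pr[\mathcal R]\ge\Pr[\mathcal E]$. It follows from \eqref{eq:dist} and \eqref{eq:frechet} that
\begin{equation}
f(\SU)\le\frac{\pi^2}{4}\big(\Delta^2+\Pr[\mathcal E^C]\big).
\label{eq:fS}
\end{equation}
The last step is a folklore argument, valid in any metric space. The triangle inequality gives $d_{\GR}(\F,\SU)^2\le2d_{\GR}(\F,\SY)^2+2d_{\GR}(\SU,\SY)^2$. Taking expectations given $\mathcal R$, we obtain
\begin{align*}
d_{\GR}(\F,\SU)^2&\le2f(\F)+2f(\SU)\\
&\le4f(\SU)
&&\text{($\F$ minimizes $f$)}\\
&\le\pi^2\big(\Delta^2+\Pr[\mathcal E^C]\big).
&&\text{(see \eqref{eq:fS})}
\end{align*}
Together with \eqref{eq:fail} and $1/b\le\delta\le\kt^2\delta\ell/p$, this yields \eqref{eq:bias}.\hfill$\square$

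\section{Proof of Lemma \ref{lem:walk}}
\label{sec:proof lem}

View the $n$ rows and $b$ columns as the vertices of a complete bipartite graph, and label the undirected edge $e$ between row $i$ and column $j$ by $W_e:=W[i,j]$. Then
\begin{equation}
\|W\|^{2\ell}\le\operatorname{tr}\big[(WW^*)^\ell\big]
=\sum W_{e_1}W_{e_2}\cdots W_{e_{2\ell}},
\label{eq:trace}
\end{equation}
where the sum is over the closed walks of $2\ell$ steps that start at a row, and $e_t$ is the edge used at step $t$.

Give a step along $e$ the weight $\E[W_e^2]$ if the walk has not used $e$ before, and the weight one otherwise. The weight of a walk is the product of the weights of its steps, that is, the product of $\E[W_e^2]$ over its distinct edges. For every $m\ge1$,
\[
\big|\E[W_e^m]\big|\le\E[W_e^2].
\]
Indeed, the left side vanishes for $m=1$, and $|W_e|\le1$ settles $m\ge2$. By independence, the expectation of each term in \eqref{eq:trace} is therefore at most the weight of its walk.

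Let $M_t$ be the total weight of all walks of $t$ steps that start at a row, closed or not, so that $M_0=n$. Fix one such walk with $t<2\ell$ and consider its possible next steps. Those along unused edges have total weight at most $\ell$, by the assumption on the variances. At most $t<2\ell$ of them go along used edges, and each of these has weight one. Consequently,
\[
M_{t+1}\le3\ell\,M_t,\qquad 0\le t<2\ell.
\]
As all weights are nonnegative, $\E[\|W\|^{2\ell}]\le M_{2\ell}\le n(3\ell)^{2\ell}$. Markov's inequality now gives $\Pr[\|W\|>9\ell]\le n\,3^{-2\ell}=n9^{-\ell}$.\hfill$\square$

\end{document}
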